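# The Worst-Case Inefficiency of Smoothing Spline Density Estimation Under Biased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu (1992) obtained convergence rates for the smoothing spline density estimator under biased sampling, in a loss weighted by the bias. This article determines how far the estimator can fall behind the best possible one when the loss is the symmetrized Kullback-Leibler between the population densities themselves. The log density ranges over a Sobolev ball of integer order $q\ge2$ on $[0,1]$, the penalty has the same order, $r=2q$, and risk means a worst-case upper quantile of the loss. For arbitrary known biasing functions whose minimax risk $R$ is below a constant, a suitably tuned spline has risk $O(R^{1-1/(2r)})$. With a single biasing function this improves to $O(R^{1-1/(2r+1)})$. Both exponents are attained, by schemes that depend on $n$ and have $R\asymp n^{-r/(r+1)}$, even when an oracle chooses the smoothing parameter. Under length-biased sampling the best tuned cubic spline has exact rate $n^{-16/21}$, against a minimax rate of $(\log n/n)^{4/5}$. The same rates hold for the computable semiparametric version of the estimator.

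*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G20.

*Key words and phrases.* Biased sampling, length bias, minimax risk, penalized likelihood, rate of convergence, smoothing parameter.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent and that $X_i$ has density proportional to $w_if$ on $[0,1]$, with $w_i$ known. Call $w=(w_1,\dots,w_n)$ a *scheme*. Gu (1992) estimated $\log f$ by penalized likelihood. Under regularity assumptions he obtained the rate $O_p(n^{-1}\lambda^{-1/r}+\lambda)$, which for cubic splines ($r=4$) and the best $\lambda$ is the usual $n^{-4/5}$. His loss compares the fitted and the true *biased* densities.

The object of interest is usually $f$ itself, so one would like to strengthen the result to rate optimality for $f$. This article finds the extent to which that can be done. In the following examples, proved in Sections 4 and 5, the spline is cubic, the loss is unweighted, and rates are worst-case over a Sobolev ball.

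**Example 1.1** *Length bias.* Let $w_i(x)=x$. The minimax rate is $(\log n/n)^{4/5}$. The best tuned spline has rate $n^{-16/21}$. □

**Example 1.2** *One uneven sample.* For each large $n$ there is a positive step function, used for all observations, under which the minimax rate is still $n^{-4/5}$. The best tuned spline has rate $n^{-32/45}$. □

**Example 1.3** *Two weakly linked samples.* For each large $n$ there are two positive step functions, each used for half of the observations, under which the minimax rate is $n^{-4/5}$. The best tuned spline has rate $n^{-7/10}$. □

The main result is that Examples 1.2 and 1.3 are extremal. Whenever the minimax risk $R$ of a scheme is below a constant, the tuned cubic spline has risk $O(R^{7/8})$, however many biasing functions there are. With one biasing function its risk is $O(R^{8/9})$. No smoothness, positivity or overlap is required of the $w_i$. Splines of every order $q\ge2$ are covered. Linear splines and multivariate domains are not.

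The sampling model is that of Vardi (1985). Gu's analysis extends that of Gu and Qiu (1993) and is developed further in Gu (2013, §9.2). Bamio and de Uña-Álvarez (2026) rely on it for doubly truncated data. Efromovich (2004) obtained sharp minimax results for one biasing function bounded away from zero. In regression with the loss weighted by the design, the spline is known to lose only a constant factor; see Speckman (1985) and Carter, Eagleson, and Silverman (1992). Minimax regression with a vanishing design density was studied by Antoniadis, Pensky, and Sapatinas (2014).

The closest earlier work concerns regression under covariate shift. Ma, Pathak, and Wainwright (2023) showed that kernel ridge regression is nearly minimax over the class of all shifts with a given bound on the likelihood ratio. Wang (2023) bounded its target risk and showed that one smoothing parameter cannot always serve two targets. Lei, Hu, and Lee (2021) gave a $d$-dimensional linear model in which optimally tuned ridge regression loses a factor $d^{1/4}$. Here the comparison with the minimax risk is made scheme by scheme, and the largest possible gap is determined. To my knowledge the two exponents are new, as is the exact rate of the spline under length bias.

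Section 2 defines the risks. Section 3 proves the upper bounds, and Section 4 constructs the schemes that attain them. Section 5 treats length bias. Section 6 carries the theorems over to Gu's semiparametric estimator.

## 2 Penalized Likelihood and Population Loss

Fix an integer $q\ge2$, a radius $M>0$ and a level $\alpha\in(0,1/4]$, and put $r=2q$. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $(q,M,\alpha)$. Let
$$J(h)=\int_0^1(h^{(q)})^2,\qquad W(h)=\int_0^1\Big(h-\int_0^1h\Big)^2,\qquad \|h\|^2=W(h)+J(h).$$
Let $\mathcal H=\{h\in W_2^q[0,1]:\int h=0\}$, and let $J_\perp\subset\mathcal H$ be the null space of $J$. A function with nonzero integral is identified with its centered version. The true density is $f_{g_0}$, where $f_g=e^g/\int e^g$ and $g_0\in\mathcal G=\{g\in\mathcal H:\|g\|\le M\}$.

The $w_i$ are nonnegative integrable functions, normalized so that $\int w_i=1$. They are nonrandom; under two-stage sampling, condition on the first stage. Put $\bar w=n^{-1}\sum_iw_i$ and $\bar w(I)=\int_I\bar w$. The estimator $\hat g_\lambda$ minimizes
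$$P_\lambda(g)=-\frac1n\sum_{i=1}^ng(X_i)+\frac1n\sum_{i=1}^n\log\int w_ie^g+\frac\lambda2J(g)\tag{2.1}$$
over $\mathcal H$.

The loss of a density $\tilde f$ is $\int(\tilde f-f_{g_0})\log(\tilde f/f_{g_0})$, written $L(g,g_0)$ when $\tilde f=f_g$. If (2.1) has no unique minimizer, the loss is taken to be infinite. The *risk* of an estimator is
$$\inf\Big\{y:\ \sup_{g_0\in\mathcal G}\Pr{}_{g_0}(\text{loss}>y)\le\alpha\Big\}.\tag{2.2}$$
Three quantities will be compared.

- $R=R(w)$ is the infimum of the risk over all estimators.
- $S=S(w)$ is the infimum of the risk of $\hat g_\lambda$ over nonrandom $\lambda>0$.
- $S^\circ=S^\circ(w)$ is (2.2) for the oracle loss $\inf_{\lambda>0}L(\hat g_\lambda,g_0)$.

Thus $S^\circ\le S$, and $S^\circ$ bounds from below the risk under every data-driven choice of $\lambda$.

Let $\mu_{i,g}$ be expectation under the density $w_ie^g/\int w_ie^g$, and let $\mu_g=n^{-1}\sum_i\mu_{i,g}$. Let $V_g$ be the average of the corresponding covariance forms. Write $V=V_{g_0}$, and write $V_0$ for the form at $g=0$. With $\operatorname{osc}h=\sup h-\inf h$, the assumption $q\ge2$ gives
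$$\operatorname{osc}h\le\|h'\|_2\le\|h'\|_\infty\le C\|h\|.\tag{2.3}$$
Replacing $g$ by $g+\phi$ changes each sampling density by a factor between $e^{-\operatorname{osc}\phi}$ and $e^{\operatorname{osc}\phi}$. This and differentiation give
$$e^{-\operatorname{osc}\phi}V_g\le V_{g+\phi}\le e^{\operatorname{osc}\phi}V_g,\qquad \mu_{g+\phi}(h)-\mu_g(h)=\int_0^1V_{g+s\phi}(\phi,h)\,ds.\tag{2.4}$$
In particular $V\asymp V_0$. Taking $w_i=1$ in (2.4) shows that
$$L(g,g_0)\asymp W(g-g_0)\quad\text{when }\operatorname{osc}g\le C.\tag{2.5}$$

Some local inequalities are also needed. On an interval $I$, the function $h$ differs from a Taylor polynomial of degree $q-1$ by at most $\{|I|^{r-1}J_I(h)\}^{1/2}$, where $J_I(h)=\int_I(h^{(q)})^2$. Let $H\subset I$ be an interval with $|H|\ge|I|/4$, and let $\Pi_H$ be the $L_2(H)$ projection on polynomials of degree less than $q$. Let $x_1,\dots,x_q\in I$ be at least $|I|/(2q)$ apart. Equivalence of norms on polynomials yields
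$$\sup_Ih^2\le C\Big\{|I|^{-1}\int_H(\Pi_Hh)^2+|I|^{r-1}J_I(h)\Big\},\tag{2.6}$$
$$\sup_Ih^2\le C\big\{\max_jh(x_j)^2+|I|^{r-1}J_I(h)\big\}.\tag{2.7}$$
For $N\ge q$, let $\mathcal Z_N\subset\mathcal H$ consist of the functions with $h(0)=h(1/N)=\dots=h(1)$. Its codimension is at most $N$, and (2.7) applied to $h-h(0)$ gives
$$(\operatorname{osc}h)^2\le CN^{1-r}J(h),\qquad W(h)\le CN^{-r}J(h),\qquad h\in\mathcal Z_N.\tag{2.8}$$

Finally, fix $\psi_0\in C_c^\infty(0,1)$ with $\|\psi_0\|_\infty=1$ and $\int\psi_0=\int x\psi_0=0$. A *bump* on an interval is a multiple of $\psi_0$ transported affinely to that interval.

## 3 Upper Bounds

Put $\tau=n\lambda$ and $Q=V+\lambda J$. The following condition will be verified each time it is used.

**Condition B.** $\tau\ge1$, and $\lambda W\le BQ$ for a number $B\le1$.

It implies $\lambda\|h\|^2\le2Q(h)$, so $(\mathcal H,Q)$ is a Hilbert space. Write $\operatorname{tr}(U|Q)$ for the trace of a quadratic form $U$ in this space. Define the score $\xi$, its representer $u$, and a seminorm $|\cdot|_4$ by
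$$\xi(h)=\frac1n\sum_i\{h(X_i)-\mu_{i,g_0}h\}=Q(u,h),\qquad |h|_4^4=\frac1n\sum_i\mu_{i,g_0}\{(h-\mu_{i,g_0}h)^4\}.$$
The derivative of (2.1) in the direction $h$ is
$$\dot P_\lambda(g)h=-\xi(h)+\mu_g(h)-\mu_{g_0}(h)+\lambda J(g,h).\tag{3.1}$$
For $\operatorname{osc}\phi\le1$,
$$|\mu_{g_0+\phi}(h)-\mu_{g_0}(h)-V(\phi,h)|\le C|\phi|_4^2\,V(h)^{1/2}.\tag{3.2}$$
To see this, center $\phi$ and $h$ under $\mu_{i,g_0}$, use $|e^\phi/\mu_{i,g_0}(e^\phi)-1-\phi|\le C\{\phi^2+\mu_{i,g_0}(\phi^2)\}$, and apply Cauchy-Schwarz.

As in Silverman (1982) and Gu and Qiu (1993), the estimator will be compared with a linear approximation. Here the comparison must be uniform over schemes and valid down to $\lambda\asymp1/n$. The last bound of the next lemma makes this possible.

**Lemma 3.1** *Assume Condition B. For every nonrandom linear contraction $T$ of $(\mathcal H,Q)$ and every bounded nonnegative quadratic form $U$,*
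$$EU(Tu)\le n^{-1}\operatorname{tr}(U|Q),\qquad E(\operatorname{osc}Tu)^2\le C/\tau,\qquad E|Tu|_4^4\le C\lambda/\tau^2.$$

*Proof:* Let $\ell$ be a linear functional with squared norm $\kappa$ in $(\mathcal H,Q)$. Then $\ell(Tu)=\xi(\phi)$ for a nonrandom $\phi$ with $Q(\phi)\le\kappa$, so
$$E\ell(Tu)^2=V(\phi)/n\le\kappa/n.$$
Writing $U$ as a sum of squares gives the first bound. Taking $\ell(h)=h'(x)$, for which $\kappa\le C/\lambda$, and integrating over $x$ gives the second by (2.3). Moreover $(\operatorname{osc}\phi)^2\le C\kappa/\lambda$, so
$$E\ell(Tu)^4\le3n^{-2}V(\phi)^2+n^{-3}(\operatorname{osc}\phi)^2V(\phi)\le C\kappa^2/n^2.\tag{3.3}$$

Let $\kappa(i,x)\le C/\lambda$ be the squared norm of $h\mapsto h(x)-\mu_{i,g_0}h$. Let $\nu$ be the law of $(i,X_i)$ with $i$ uniform. Split $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ comes from $\mathcal Z_N$ and $\kappa_2$ from its $Q$-orthogonal complement. By (2.8), $\kappa_1\le CN^{1-r}/\lambda$ everywhere. If $\{\phi_j\}$ is an orthonormal basis of the complement, then $\int\kappa_2\,d\nu=\sum_jV(\phi_j)\le N$.

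Given $0<y\le C/\lambda$, choose $N\asymp(\lambda y)^{-1/(r-1)}$ large enough that $\kappa_1\le y$. Then $\int(\kappa-y)_+d\nu\le N$. Since $r>2$,
$$\int\kappa^2d\nu=2\int_0^{C/\lambda}\!\!\int(\kappa-y)_+\,d\nu\,dy\le C\int_0^{C/\lambda}(\lambda y)^{-1/(r-1)}dy\le C/\lambda.$$
Integrating (3.3) against $\nu$ gives $E|Tu|_4^4\le C/(n^2\lambda)=C\lambda/\tau^2$. □

The next lemma is a localization argument of the kind used by Bach (2010) and Marteau-Ferey, Ostrovskii, Bach, and Rudi (2019).

**Lemma 3.2** *For each $A\ge1$ there are $B_A,C_A>0$ with the following property. Assume Condition B with $B\le B_A$. Let $\lambda'\ge\lambda$ and $Q'=V+\lambda'J$, and let $\mathcal K$ be a closed subspace of $\mathcal H$. Suppose that $g_1\in\mathcal K$, $\operatorname{osc}g_1\le A$, $0<\eta\le A$, and*
$$|\dot P_{\lambda'}(g_1)h|\le\eta\{\lambda Q'(h)\}^{1/2},\qquad h\in\mathcal K.$$
*Then $P_{\lambda'}$ has a unique minimizer $\hat g$ in $\mathcal K$, and*
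$$Q'(\hat g-g_1)\le C_A\eta^2\lambda,\qquad W(\hat g-g_1)\le C_A\eta^2B,\qquad\operatorname{osc}\hat g\le C_A.$$

*Proof:* By (2.3), (2.4) and $\int_0^1e^{-sx}ds\ge1/(1+x)$, there is $c_A\in(0,1]$ such that
$$\dot P_{\lambda'}(g_1+h)h-\dot P_{\lambda'}(g_1)h\ge\frac{c_AV(h)}{1+\|h\|}+\lambda'J(h).\tag{3.4}$$
Suppose that $h\in\mathcal K$ and $\dot P_{\lambda'}(g_1+h)h\le0$, and put $y^2=Q'(h)/\lambda$. The left side of (3.4) is then at most $\eta\lambda y$. Hence $J(h)\le\eta y$, while $W(h)\le By^2$ by Condition B. Using (3.4) again,
$$c_Ay\le\eta(1+\|h\|)\le\eta\big(1+\sqrt{\eta y}+\sqrt B\,y\big).$$
If $A\sqrt B\le c_A/4$, this forces $y\le2(c_A^{-1}+c_A^{-2}A^2)\eta$.

Outside the ball so defined, $P_{\lambda'}$ increases along every ray from $g_1$. Being convex and continuous, it attains its minimum in that ball. It is strictly convex by (2.4) and Condition B. The last two bounds follow from the first, Condition B and (2.3). □

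**Lemma 3.3** *There are constants $\tau_0$ and $B_0$ such that, under Condition B with $\tau\ge\tau_0$ and $B\le B_0$, with probability at least $1-\alpha/2$ the estimator exists, $\operatorname{osc}\hat g_\lambda\le C$, and*
$$Q(\hat g_\lambda-g_0-u)\le C\lambda,\qquad L(\hat g_\lambda,g_0)\le C\{B+n^{-1}\operatorname{tr}(W|Q)\}.\tag{3.5}$$

*Proof:* For large $\tau_0$, Lemma 3.1 and Markov's inequality show that the three inequalities
$$\operatorname{osc}u\le1,\qquad|u|_4^4\le\lambda,\qquad W(u)\le Cn^{-1}\operatorname{tr}(W|Q)$$
hold together with probability at least $1-\alpha/2$. By (3.1),
$$\dot P_\lambda(g_0+u)h=\{\mu_{g_0+u}(h)-\mu_{g_0}(h)-V(u,h)\}+\lambda J(g_0,h).$$
On that event, (3.2) bounds this by $C\{\lambda Q(h)\}^{1/2}$. Apply Lemma 3.2 with $g_1=g_0+u$, and then (2.5). □

The second bound in (3.5) has the form familiar from ridge regression (cf. Wang, 2023). It remains to bound its two terms by powers of $R$. The tool is a quantile version of Assouad's lemma (cf. Tsybakov, 2009, §2.7).

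**Lemma 3.4** *Let $h_1,\dots,h_k$ be $W$-orthogonal, with $nV_0(h_j)\le1$ for each $j$ and $\|\sum_j\sigma_jh_j\|\le1$ for all signs $\sigma_j$. Then $R\ge c\sum_jW(h_j)$. Consequently, for disjoint intervals $I_j$ of common length $s$,*
$$R\ge c\min\Big\{s^r,\ \frac sn\sum_j\frac1{\bar w(I_j)}\Big\}.\tag{3.6}$$

*Proof:* Let $g_\sigma=a\sum_j\sigma_jh_j$ with a small constant $a\le M$. By (2.4), the laws of the sample at two sign vectors differing in one place have Kullback-Leibler divergence at most $Ca^2$. For small $a$ their total variation distance is at most $1/4$.

Given an estimator, let $\hat\sigma$ index the $f_{g_\sigma}$ nearest to it in Hellinger distance. The loss dominates the squared Hellinger distance, and the $f_{g_\sigma}$ are bounded above and away from zero. By the triangle inequality the loss is therefore at least $cY$, where
$$Y=\sum_jW(h_j)1\{\hat\sigma_j\ne\sigma_j\}.$$
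Put $\Sigma=\sum_jW(h_j)$ and draw $\sigma$ uniformly. Each sign is missed with probability at least $3/8$, and $Y\le\Sigma$. Hence $\Pr(Y>\Sigma/10)\ge3/8-1/10>\alpha$, which proves the first claim.

For (3.6), let $h_j$ be a bump on $I_j$ with $W(h_j)=b_j$. Then
$$\Big\|\sum_j\sigma_jh_j\Big\|^2\le Cs^{-r}\sum_jb_j,\qquad V_0(h_j)\le Cb_j\bar w(I_j)/s.$$
Maximize $\sum_jb_j$ subject to $\sum_jb_j\le cs^r$ and $nb_j\bar w(I_j)\le cs$. □

For a partition of $[0,1]$ into $K$ equal intervals, $\sum_j1/\bar w(I_j)\ge K^2$. Taking $K\asymp n^{1/(r+1)}$ gives
$$R\ge cn^{-r/(r+1)}\quad\text{for every scheme.}\tag{3.7}$$

**Theorem 3.1** *There are constants $c,C$, depending only on $(q,M,\alpha)$, such that for every $n$ and every scheme with $R\le c$,*
$$S\le CR^{1-1/(2r)}.$$
*If moreover $w_1=\dots=w_n$, then*
$$S\le CR^{1-1/(2r+1)}.$$

*Proof:* Let $\tau$ be a positive integer and $\lambda=\tau/n$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $W$ with respect to
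$$F=V_0/\lambda+J+W,$$
with $F$-orthonormal eigenfunctions $\phi_j$. By (2.8) and the min-max principle, $\omega_j\le Cj^{-r}$.

The functions $h_j=\tau^{-1/2}\phi_j$, $j\le\tau$, satisfy the hypotheses of Lemma 3.4. Therefore
$$\sum_{j\le\tau}\omega_j\le C\tau R.$$
In particular $\omega_1\le C\tau R$, and $\omega_j\le CR$ for $j\ge\tau$. If $\tau R$ is small, then $\omega_1\le1/2$, so $F\le2(V_0/\lambda+J)\le CQ/\lambda$ for every $g_0\in\mathcal G$. Thus Condition B holds with $B=C\tau R$, and
$$\frac1n\operatorname{tr}(W|Q)\le\frac C\tau\sum_j\omega_j\le CR+\frac C\tau\sum_j\min(R,j^{-r})\le C\Big(R+\frac{R^{1-1/r}}\tau\Big).\tag{3.8}$$
Take $\tau=\lceil R^{-1/(2r)}\rceil$. For small $R$, Lemma 3.3 applies and gives the first assertion.

Now let there be a single biasing function $w$. Take
$$k=\lceil R^{-1/(r(2r+1))}\rceil,\qquad\tau=k^{r+1},\qquad\delta=AkR^{1/r},$$
where $cA^r>1$ for the constant $c$ of (3.6). For small $R$, both $\tau R$ and $\delta$ are small and (3.8) holds.

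Split any interval $I$ of length $\delta$ into $k$ equal parts. By (3.6) and Cauchy-Schwarz,
$$R\ge c\min\Big\{\Big(\frac\delta k\Big)^r,\ \frac{\delta k}{n\bar w(I)}\Big\}.$$
Since $c(\delta/k)^r>R$, it follows that
$$\bar w(I)\ge c\delta k/(nR)\ge\lambda\delta^{1-r}.\tag{3.9}$$

Put $m=\int hw$. An interval $I'$ of length $2q\delta$ contains $q$ intervals of length $\delta$ that are at least $\delta$ apart. By (3.9), each contains a point at which $(h-m)^2\le\lambda^{-1}\delta^{r-1}\int_{I'}(h-m)^2w$. Hence, by (2.7),
$$\int_{I'}(h-m)^2\le C\delta^r\Big\{\lambda^{-1}\int_{I'}(h-m)^2w+J_{I'}(h)\Big\}.$$
Sum over a cover of $[0,1]$ with bounded overlap. Since $\int(h-m)^2w=V_0(h)$, Condition B holds with $B=Ck^rR$, which gains a factor $k$ on the earlier value. Lemma 3.3 and (3.8) now give
$$S\le C\big(k^rR+R^{1-1/r}k^{-(r+1)}\big)\le CR^{1-1/(2r+1)}.\qquad\square$$

## 4 Least Favorable Schemes

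The spline smooths with local bandwidth about $(\lambda/\bar w)^{1/r}$ (Silverman, 1984). The constructions below are motivated by this. They contain many thinly sampled slots, across which a good estimator would interpolate, and one feature that can be recovered only with a small $\lambda$. When $\lambda$ is small enough for the feature, the spline fits the noise in the slots.

The first lemma supplies the competing estimator. It undersmooths and then projects, following the two-step pattern that Lei, Hu, and Lee (2021) use in the linear model.

**Lemma 4.1** *Let $U=\sum_j\ell_j^2$ be a finite sum of squared linear functionals, with $\ell_j^2\le\kappa_jV_0$. If $W\le U+bJ$, $\sum_j\kappa_j\le nb$ and $b\le c$, then $R\le Cb$.*

*Proof:* Take $\lambda=\tau_0/n$. Then $\operatorname{tr}(U|Q)\le Cnb$ and $U\le CnbQ$, and Condition B holds with $B=Cb$. By Lemmas 3.1 and 3.3, $U(\hat g_\lambda-g_0)\le Cb$ with probability at least $1-\alpha$.

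Let $\tilde g$ minimize $U(\hat g_\lambda-g)$ to within $b$ over a countable dense subset of $\mathcal G$. On that event $U(\tilde g-g_0)\le Cb$ and $J(\tilde g-g_0)\le4M^2$. Hence $W(\tilde g-g_0)\le Cb$, and (2.5) applies. □

Divide $[0,1]$ into $K$ equal *cells* $I_j$. Call the left half of a cell its *slot* and the right half $H_j$ its *tooth*. By (2.6), for any number $m$,
$$\int_{I_j}(h-m)^2\le C\int_{H_j}\{\Pi_{H_j}(h-m)\}^2+CK^{-r}J_{I_j}(h).\tag{4.1}$$
The integral on the right is a sum of $q$ squares, each at most $\int_{H_j}(h-m)^2$. For a single biasing function $w$, take $m=\int hw$ and apply Lemma 4.1. This gives
$$R\le C\Big\{K^{-r}+\frac1n\sum_{j=1}^K\frac1{\inf_{H_j}w}\Big\}\tag{4.2}$$
whenever the right side is small.

The next two lemmas bound the loss of the spline from below on complementary ranges of the smoothing parameter. In them $n\to\infty$, and the scheme, $g_0\in\mathcal G$ and $\lambda$ may depend on $n$.

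**Lemma 4.2** *Suppose that $\int\min(w_i,1)\ge c$ for all $i$. Suppose there are $N\to\infty$ disjoint intervals of common length $\asymp1/N$, on each of which $g_0$ is constant, every $w_i$ is affine, and $\bar w\asymp\epsilon$. Let $n\epsilon\ge N$ and $\lambda\asymp\epsilon N^{-r}$. Then, with probability tending to one,*
$$\inf_{0<\lambda'\le\lambda}L(\hat g_{\lambda'},g_0)\ge cN/(n\epsilon),$$
*where $c$ also depends on the constants in the hypotheses.*

*Proof:* Let $\psi_j$ be a bump of supremum norm one on the $j$th interval. Then $\mu_{i,g_0}\psi_j=0$ for all $i$, and $E\xi(\psi_j)^2\asymp\epsilon/(nN)$. Since $n\epsilon\ge N$, the fourth moment of $\xi(\psi_j)$ is at most $C$ times the square of the second. Hölder's inequality gives $E|\xi(\psi_j)|\ge c\{\epsilon/(nN)\}^{1/2}$.

Resampling $X_i$ changes $\sum_j|\xi(\psi_j)|$ by at most $2/n$, and only if the old or the new value falls in one of the intervals. By the Efron-Stein inequality, this sum has variance at most $C\epsilon/n$. Put $\psi=\sum_j\operatorname{sign}\{\xi(\psi_j)\}\psi_j$. By Chebyshev's inequality, with probability at least $1-C/N$,
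$$\xi(\psi)\ge c(N\epsilon/n)^{1/2}.\tag{4.3}$$

The rest is deterministic. Let $\hat g=\hat g_{\lambda'}$ with $\lambda'\le\lambda$. One may assume that $L=L(\hat g,g_0)$ is below a small constant. Put
$$h=\log(f_{\hat g}/f_{g_0}),\qquad s=|h|+|e^h-1|,\qquad D=\int s.$$
Since $L=\int f_{g_0}h(e^h-1)$ and $h(e^h-1)\ge c\min(s,s^2)$, one has $D\le CL^{1/2}$. As $D$ is small,
$$z_i:=\mu_{i,g_0}(e^h)\ge c\int\min(w_i,1)e^h\ge c.$$
Consequently
$$|\mu_{\hat g}(\psi)|=\Big|\frac1n\sum_iz_i^{-1}\mu_{i,g_0}\{\psi(e^h-1)\}\Big|\le C\epsilon D.$$
Because $g_0$ is constant on each interval, integration by parts gives
$$\lambda'|J(\hat g,\psi)|=\lambda'\Big|\int h\psi^{(r)}\Big|\le C\lambda N^rD\le C\epsilon D.$$
The equation $\dot P_{\lambda'}(\hat g)\psi=0$ now yields
$$\xi(\psi)\le C\epsilon D\le C\epsilon L^{1/2}.\tag{4.4}$$
Compare this with (4.3). □

**Lemma 4.3** *There is a constant $c_1>0$ with the following property. Suppose that $\lambda\le1$, $\tau/\log^2n\to\infty$, and Condition B holds with $B\to0$. Suppose also that*
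$$\liminf W(g_0)/B>0,\qquad V(g_0)\le c_1(\lambda/B)W(g_0).\tag{4.5}$$
*Then, with probability tending to one, for all $\lambda'\ge\lambda$ the estimator exists, $\operatorname{osc}\hat g_{\lambda'}\le C$, and $W(\hat g_{\lambda'}-g_0)\ge W(g_0)/4$. On this event $\inf_{\lambda'\ge\lambda}L(\hat g_{\lambda'},g_0)\ge cW(g_0)$.*

*Proof:* Take $c_1\le1/2$. Condition B and (4.5) then give $W(g_0)\le2M^2B$.

Define a self-adjoint operator $\Lambda$ on $(\mathcal H,Q)$ by $Q(\Lambda h,\phi)=\lambda J(h,\phi)$. If $h$ is $Q$-orthogonal to $J_\perp$, then $V(h)=\min_{p\in J_\perp}V(h-p)\le CJ(h)$. So the spectrum of $\Lambda$ lies in $\{0\}\cup[c\lambda,1]$.

For $\lambda'=(1+s)\lambda$, the representer of $\xi$ with respect to $V+\lambda'J$ is
$$u_s=(1+s\Lambda)^{-1}u=u-\int_0^s\Lambda(1+t\Lambda)^{-2}u\,dt.$$
The operator in the integrand has norm at most $\min\{1,t^{-1},C\lambda^{-1}t^{-2}\}$, whose integral over $t>0$ is at most $C\log n$.

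Let $\ell(h)=W(g_0,h)/W(g_0)^{1/2}$, so that $\ell^2\le W\le BQ/\lambda$. Applying Lemma 3.1 under the integral sign gives
$$E\sup_{s\ge0}\big\{\operatorname{osc}u_s+\lambda^{-1/4}|u_s|_4+B^{-1/2}|\ell(u_s)|\big\}\le C\tau^{-1/2}\log n\to0.\tag{4.6}$$

The estimator will be shown to lie near $u_s$, which contains none of the signal $g_0$. By (3.1),
$$\dot P_{\lambda'}(u_s)h=\{\mu_{u_s}(h)-\mu_{g_0+u_s}(h)\}+\{\mu_{g_0+u_s}(h)-\mu_{g_0}(h)-V(u_s,h)\}.$$
When $\operatorname{osc}u_s\le1$, (2.4) and (3.2) bound this by $C\{V(g_0)^{1/2}+|u_s|_4^2\}V(h)^{1/2}$.

By (4.5) and (4.6), with probability tending to one Lemma 3.2 applies for all $s$ at once, with $g_1=u_s$ and $\eta^2=Cc_1W(g_0)/B$. For small $c_1$ one has $\eta\le1$ and
$$W(\hat g_{\lambda'}-u_s)\le Cc_1W(g_0)\le W(g_0)/16.$$
By (4.6), also $\sup_s|\ell(u_s)|\le W(g_0)^{1/2}/4$ with probability tending to one. Then $|\ell(\hat g_{\lambda'})|\le W(g_0)^{1/2}/2$, whereas $\ell(g_0)=W(g_0)^{1/2}$. The conclusions follow from $\ell^2\le W$ and (2.5). □

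**Theorem 4.1** *For every large $n$ there are two schemes, made of strictly positive step functions and each having $R\asymp n^{-r/(r+1)}$, such that*

*(i) the first uses one biasing function, and $S^\circ\asymp S\asymp R^{1-1/(2r+1)}$;*

*(ii) the second uses two biasing functions, and $S^\circ\asymp S\asymp R^{1-1/(2r)}$.*

*Proof:* Take $K$ even with $K\asymp n^{1/(r+1)}$, so that $K/n\asymp K^{-r}$. By (3.7) and Theorem 3.1, it suffices to bound $R$ from above and $S^\circ$ from below. In both parts $a$ is a small constant, fixed last. Dependence on it is shown by a subscript.

(i) Put
$$k=\lceil K^{1/(2r+1)}\rceil,\qquad\delta=k/K,\qquad\lambda=k^{r+1}/n,\qquad\epsilon=\lambda K^r\asymp k^{-r}.$$
Let $w$ be proportional to the function that equals

- $a\lambda\delta^{-r}\asymp ak/K$ on the *gap* $[0,\delta]$;
- $1$ on the teeth outside the gap;
- $\epsilon$ on the slots outside the gap.

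The integral of this function tends to $1/2$. The $k$ teeth in the gap contribute $O(K/a)$ to the sum in (4.2), and the other teeth contribute $O(K)$. Hence $R\le C_aK^{-r}$.

With $m=\int hw$, (4.1) gives $\int_\delta^1(h-m)^2\le C(V_0+K^{-r}J)(h)$. Apply (2.6) to $h-m$ with $I=[0,2\delta]$ and $H=[\delta,2\delta]$ to obtain
$$W\le C(V_0+\delta^rJ).$$
Since $\lambda\le\delta^r$ for large $n$, Condition B holds with $B=C\delta^r$, where $C$ does not depend on $a$.

Let $g_0\in\mathcal G$ be a bump on the gap with $W(g_0)=c\delta^r$. Then $V(g_0)\le Ca\lambda\delta^{-r}W(g_0)$, so (4.5) holds for small $a$. By Lemma 4.3 the loss is at least $c\delta^r$ for all $\lambda'\ge\lambda$. By Lemma 4.2, applied to the slots outside the gap, it is at least $cK/(n\epsilon)\asymp\delta^r$ for all $\lambda'\le\lambda$. Both statements hold with probability tending to one, so
$$S^\circ\ge c\delta^r\asymp(K^{-r})^{1-1/(2r+1)}.$$

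(ii) Put
$$\lambda=K^{1/2}/n,\qquad\epsilon=\lambda K^r\asymp K^{-1/2},\qquad\gamma^{r-1}=K^{1/2-r},\qquad\theta=a/K.$$
Note that $\gamma=o(1/K)$. Let $x_0$ be the midpoint of the slot that begins at $1/2$, and put
$$\mathcal X_1=[0,x_0),\quad\mathcal X_2=[x_0,1],\quad G_1=[x_0-2\gamma,x_0-\gamma],\quad G_2=[x_0+\gamma,x_0+2\gamma].$$
Let $v$ equal $1/\gamma$ on $G_1\cup G_2$, $1$ on the teeth, and $\epsilon$ elsewhere. For $t=1,2$, let $w^{(t)}$ be proportional to the function that equals $v$ on $\mathcal X_t$ and $\theta v$ off $\mathcal X_t$. The integrals of these functions tend to $5/4$. Use $w^{(1)}$ for $\lfloor n/2\rfloor$ observations and $w^{(2)}$ for the rest.

With $m_t=\int hw^{(t)}$,
$$\sum_{t=1}^2\int_{\mathcal X_t}(h-m_t)^2v+\theta\int_{\mathcal X_2}(h-m_1)^2v\le CV_0(h).\tag{4.7}$$
Comparing the two integrals over $\mathcal X_2$ gives $(m_1-m_2)^2\le CV_0(h)/\theta$. Each tooth $H_j$ lies in one of the two sets, say $\mathcal X_{t(j)}$. By (4.1),
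$$W(h)\le C\sum_j\int_{H_j}\{\Pi_{H_j}(h-m_{t(j)})\}^2+C(m_1-m_2)^2+CK^{-r}J(h).\tag{4.8}$$
Lemma 4.1 applies with $\sum_j\kappa_j\le C(K+1/\theta)$, so $R\le C_aK^{-r}$.

Next apply (2.6) to $h-m_t$ with $I=[x_0-2\gamma,x_0+2\gamma]$ and $H=G_t$. By (4.7),
$$\{h(x_0)-m_t\}^2\le C(V_0+\gamma^{r-1}J)(h),\qquad t=1,2.$$
A bound of the same form follows for $(m_1-m_2)^2$, and then for $W(h)$ by (4.7) and (4.8). Since $\lambda\asymp\gamma^{r-1}/K$, Condition B holds with $B=C\gamma^{r-1}$, where $C$ does not depend on $a$. Moreover $\lambda/B\asymp1/K$.

Let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Take
$$g_0(x)=c\gamma^{(r-1)/2}\chi\{(x-x_0)/\gamma\}.$$
For small $c$ this belongs to $\mathcal G$, and $W(g_0)\asymp\gamma^{r-1}$. Under either sampling density, $g_0$ is constant off a set of probability at most $C(\theta+\epsilon\gamma)$. Hence
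$$V(g_0)\le C\{a+o(1)\}K^{-1}W(g_0),$$
and (4.5) holds for small $a$.

Lemma 4.3 bounds the loss below by $c\gamma^{r-1}$ for $\lambda'\ge\lambda$. Lemma 4.2, applied to the slots not containing $x_0$, bounds it below by $cK/(n\epsilon)\asymp\gamma^{r-1}$ for $\lambda'\le\lambda$. Therefore
$$S^\circ\ge c\gamma^{r-1}=c(K^{-r})^{1-1/(2r)}.\qquad\square$$

Note that the exponent for one sample cannot be improved even if the biasing function is held fixed as $n$ grows.

**Corollary 4.1** *There is a single biasing function, bounded, positive and not depending on $n$, such that $\log S^\circ/\log R\to1-1/(2r+1)$ along a subsequence of sample sizes.*

*Proof:* Work with unnormalized functions. Fix $\beta\in(0,1]$ and a function $w^*\le1$ that is bounded away from zero. Place the pattern of part (i) on the cells contained in $[\beta/2,\beta]$, the first $k$ of them forming the gap. Keep $w=w^*$ elsewhere, except on the first slot $[0,1/(2K)]$, where $w$ may take arbitrary values in $(0,1]$.

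Outside the pattern, the proof of (i) needs a lower bound on $w$ only on the teeth. It therefore applies, with $a$ and the constants depending on $\beta$ and $\inf w^*$ but not on the values on the first slot. Choose $n$ so large that, for all such values,
$$R\le K^{-r}\log n,\qquad S^\circ\ge(K^{-r})^{1-1/(2r+1)}/\log n.$$

Start with $\beta=1$ and $w^*=1$. Then repeat with a larger $n$, taking for $\beta$ the length of the previous first slot and for $w^*$ the previous function, set to $1$ on that slot. The limiting function satisfies the inequalities of every stage. The reverse inequalities, up to logarithmic factors, come from (3.7) and Theorem 3.1. □

## 5 Length-Biased Sampling

A polynomial gap already occurs, at every large sample size, in the most familiar biased sampling model.

**Theorem 5.1** *Let $w_i(x)=2x$ for all $i$. As $n\to\infty$,*
$$R\asymp(\log n/n)^{r/(r+1)},\qquad S^\circ\asymp S\asymp n^{-r^2/(r^2+r+1)}.$$

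*Proof:* Use $K\asymp(n/\log n)^{1/(r+1)}$ cells. Since $\bar w(I_j)\le2j/K^2$ and $\inf_{H_j}w\ge j/K$, (3.6) and (4.2) give
$$R\asymp K^{-r}\asymp n^{-1}K\log K.$$

For the spline, put
$$\lambda=n^{-r(r+1)/(r^2+r+1)},\qquad\delta=\lambda^{1/(r+1)}.$$
Then $\tau=n^{1/(r^2+r+1)}$, and $\delta^r=n^{-1}\lambda^{-1/r}$ is the asserted rate.

With $m=\int hw$, one has $\int_\delta^1(h-m)^2\le V_0(h)/\delta$. By (2.6) with $I=[0,2\delta]$ and $H=[\delta,2\delta]$,
$$\{h(x)-m\}^2\le C\delta^{-2}Q(h),\qquad x\le\delta.$$
Hence $W\le CQ/\delta$, which is Condition B with $B=C\delta^r$.

For $x\ge\delta$, apply (2.6) with $I=H=[x-s,x]$, where $s=\frac12(\lambda/x)^{1/r}\le x/2$. This gives
$$\{h(x)-m\}^2\le C\lambda^{-1/r}x^{1/r-1}Q(h).$$
Integrating the two pointwise bounds yields $\operatorname{tr}(W|Q)\le C(\delta^{-1}+\lambda^{-1/r})\le C\lambda^{-1/r}$. By Lemma 3.3, $S\le C\delta^r$.

For the lower bound, let $g_0\in\mathcal G$ be a bump on $[0,a\delta]$ with $W(g_0)=c(a\delta)^r$. Then $V(g_0)\le Ca\delta W(g_0)$, while $\lambda/B\asymp\delta$. So (4.5) holds for a small constant $a$, and Lemma 4.3 covers $\lambda'\ge\lambda$. Lemma 4.2, with $\epsilon=1$ and $N\asymp\lambda^{-1/r}$ equal intervals in $[1/2,1]$, covers $\lambda'\le\lambda$. Both bounds are of order $\delta^r$. □

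## 6 Semiparametric Estimator

Write $\mathcal H=J_\perp\oplus\mathcal H_J$ for a fixed closed complement $\mathcal H_J$, on which the constants may now depend. Let $\Gamma$ be the reproducing kernel of $(\mathcal H_J,J)$. The estimator that Gu (1992) computes is the minimizer $\hat g_{\lambda,n}$ of (2.1) in
$$\mathcal H_n=J_\perp\oplus\operatorname{span}\{\Gamma(X_i,\cdot):i=1,\dots,n\}.$$
Every $g\in\mathcal H$ is the sum of an element of $\mathcal H_n$ and a *residual* $\rho\in\mathcal H_J$ that is $J$-orthogonal to $\mathcal H_n$. The residual satisfies
$$\rho(X_i)=0\ \text{ for all }i,\qquad J(\rho)\le J(g),\qquad\|\rho\|_\infty+\|\rho'\|_\infty\le CJ(\rho)^{1/2}.$$

**Lemma 6.1** *There is a random variable $Z$ with $EZ\le2/n$ such that every residual satisfies $\mu_{g_0}(|\rho|)\le CZJ(\rho)^{1/2}$.*

*Proof:* Let $G(y)$ be the component of $[0,1]\setminus\{X_1,\dots,X_n\}$ containing $y$, and put $Z=\int_0^1\mu_{g_0}(G(y))\,dy$. An interval of $\mu_{g_0}$-mass $s$ is free of data with probability at most $e^{-ns}$. So the part of $G(y)$ on either side of $y$ has expected mass at most $1/n$, and $EZ\le2/n$.

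Each component has an observation as an endpoint, so $|\rho(x)|\le\int_{G(x)}|\rho'|$. Fubini's theorem gives $\mu_{g_0}(|\rho|)\le Z\|\rho'\|_\infty$. □

**Theorem 6.1** *Theorems 3.1, 4.1 and 5.1 remain true when $S$ and $S^\circ$ are defined with $\hat g_{\lambda,n}$ in place of $\hat g_\lambda$.*

*Proof:* First assume Condition B with small $B$. Let $\lambda'\ge\lambda$, and suppose that $\hat g=\hat g_{\lambda'}$ exists with $\operatorname{osc}\hat g\le C$. Put $\zeta=Z/\lambda$, so that $E\zeta\le2/\tau$, and suppose that $\zeta\le1$.

Let $\rho$ be the residual of $\hat g$. The equation $\dot P_{\lambda'}(\hat g)\rho=0$ reads $\lambda'J(\rho)=-\mu_{\hat g}(\rho)$. Lemma 6.1 therefore gives
$$J(\rho)\le C\zeta^2,\qquad V(\rho)\le\|\rho\|_\infty\,\mu_{g_0}(|\rho|)\le C\lambda\zeta^2.$$
In particular $W(\rho)\le CB\zeta^2$. For $h\in\mathcal H_n$, by (2.4),
$$|\dot P_{\lambda'}(\hat g-\rho)h|=|\mu_{\hat g-\rho}(h)-\mu_{\hat g}(h)|\le C\zeta\{\lambda V(h)\}^{1/2}.$$
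Lemma 3.2 with $\mathcal K=\mathcal H_n$ shows that $\hat g_{\lambda',n}$ exists, has oscillation at most $C$, and satisfies
$$W(\hat g_{\lambda',n}-\hat g_{\lambda'})\le CB\zeta^2.$$
This transfers the loss bounds of Lemmas 3.3 and 4.3, the former with probability at least $1-\alpha$ once $\tau\ge4/\alpha$.

It remains to transfer Lemma 4.2 for the three schemes in question. Let $\hat g=\hat g_{\lambda',n}$ with $\lambda'\le\lambda$, and let $\rho$ be the residual of the test function $\psi$ in that proof. Then $J(\rho)\le CN^r$. The only change is that $\dot P_{\lambda'}(\hat g)\psi$ now equals $\mu_{\hat g}(\rho)$ instead of zero. So the bound (4.4) acquires the extra term
$$|\mu_{\hat g}(\rho)|\le C\mu_{g_0}(|\rho|e^h)\le CZN^{r/2}+C\|\bar w\|_\infty\|\rho\|_\infty D.$$
Since $N^r\asymp n\epsilon/\tau$, the first summand is $O_p[\{\epsilon/(n\tau)\}^{1/2}]$, which is negligible against (4.3). It is therefore enough to show that $\|\bar w\|_\infty\|\rho\|_\infty\le C\epsilon$ with probability tending to one.

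If every interval of length $\Delta$ contains an observation, (2.7) gives $\|\rho\|_\infty^2\le C\Delta^{r-1}N^r$.

In the schemes of Theorem 4.1, $c/K\le\bar w\le CK^{7/6}$, $\epsilon\ge cK^{-1/2}$ and $N\asymp K$. Take $\Delta=K^{-3}$. Each interval of length $\Delta/2$ has expected count at least $cK$, so by a union bound the event has probability tending to one. On it $\|\rho\|_\infty\le CK^{-5/2}$, which suffices.

Under length bias, $\bar w\le2$, $\epsilon=1$ and $N^r\le Cn$. Take $\Delta=n^{-1/3}$. The expected counts are at least $cn^{1/3}$, and on the same event $\|\rho\|_\infty\le C$, which again suffices. □

## References

Antoniadis, A., Pensky, M., and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: Minimax global convergence rates and adaptivity. *ESAIM Probab. Statist.*, **18**, 1–41.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.*, **4**, 384–414.

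Bamio, D. and de Uña-Álvarez, J. (2026). Smoothing spline density estimation from doubly truncated data. arXiv:2601.09576.

Carter, C. K., Eagleson, G. K., and Silverman, B. W. (1992). A comparison of the Reinsch and Speckman splines. *Biometrika*, **79**, 81–91.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.*, **32**, 1137–1161.

Gu, C. (1992). Smoothing spline density estimation under biased sampling. Technical Report 92-03, Purdue University, Dept. Statistics.

—— (2013). *Smoothing Spline ANOVA Models*, 2nd ed. Springer, New York.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: Theory. *Ann. Statist.*, **21**, 217–234.

Lei, Q., Hu, W., and Lee, J. D. (2021). Near-optimal linear regression under distribution shift. arXiv:2106.12108.

Ma, C., Pathak, R., and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, **51**, 738–761.

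Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In *Proceedings of the 32nd Conference on Learning Theory*.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.*, **10**, 795–810.

—— (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.*, **12**, 898–916.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.*, **13**, 970–983.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.*, **13**, 178–203.

Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.
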